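# The Computational Price of Probable Domain Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Probable domain generalization asks for a predictor whose risk on a new domain is small with probability $\alpha$. This amounts to minimizing the $\alpha$-quantile of the risk, an objective that is non-convex even when every risk is convex. We determine exactly how well it can be approximated in polynomial time. Suppose the learner must succeed with probability $\beta$ and is compared with the best $\alpha$-quantile risk in a class. The optimal approximation ratio is
$$\frac{\alpha-\beta}{2\alpha-1-\beta}\qquad\text{if }\beta<2\alpha-1,$$
and no finite ratio is achievable otherwise. The answer is the same for classification error, cross-entropy, squared error and absolute error. We attain it by a polynomial-time reduction to average-case learning that trains an ensemble and then trims it. For classification error, any agnostic learner can serve as the subroutine. Conversely, a reduction from Unique Games shows that every smaller ratio is NP-hard, even for lookup tables and even if the learner may output an arbitrary predictor.

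## 1 Introduction

A model trained at a few hospitals or camera traps is usually deployed at others. Domain generalization (DG) studies how to prepare for this using data from several training domains. The two classical objectives are the average risk over domains [2] and the worst risk [3]. The first can hide failures on many domains, while the second lets one anomalous domain dictate the solution.

Eastwood et al. [1] proposed an intermediate goal, *probable* DG. Their Quantile Risk Minimization (QRM) problem minimizes the $\alpha$-quantile of the risk on a random domain. Their algorithm runs gradient descent on a smoothed empirical quantile, but their theory concerns exact minimizers. This gap is specific to the quantile. The average-case problem is ordinary learning on pooled data, and the worst-case problem reduces to ordinary learning by reweighting [4]. QRM must also decide *which domains to abandon*, and that choice is combinatorial. What, then, can an efficient learner promise about a new domain?

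We give an exact answer. Suppose some predictor in the class has risk at most $t$ except on a fraction $1-\alpha$ of domains. For every $B>2$, we efficiently obtain risk
$$\frac{B-1}{B-2}\,t+\varepsilon\quad\text{except on a fraction }B(1-\alpha)\text{ of domains},$$
given an average-case learner. No smaller factor is possible, and for $B\le2$ no factor is possible at all. For example, against a predictor that works on 99% of domains, the optimal factor is $9/8$ on 90% of domains, $4/3$ on 95%, $2$ on 97%, and infinite on 98%.

**Contributions.**

- *A convex relaxation of QRM.* We let each domain discard part of an ensemble, at a price. A single inequality rounds this relaxation for all the standard losses (§3).
- *An algorithm.* Trimmed QRM (TQRM) attains the ratio above for every meta-distribution, from finite samples and with polynomial overhead (Thm. 4.1).
- *Matching hardness.* Every smaller ratio is NP-hard, for all levels $\alpha,\beta\in(0,1)$ (Thm. 4.3).
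- *A separation.* Efficient methods that return a member of the class, or a random mixture of members, cannot guarantee any finite ratio (Prop. 4.4).

## 2 Background: Probable domain generalization

**Setup.** A domain $e$ is a distribution over examples $z=(x,y)$, and domains are drawn i.i.d. from an unknown meta-distribution $\mathbb Q$. The learner sees $n$ i.i.d. examples from each of $m$ domains. For a loss $\ell\ge0$ and a predictor $f$, write $\ell_f(z)=\ell(f(x),y)$ and $\mathcal R^e(f)=\mathbb E_{z\sim e}\,\ell_f(z)$. The quantile risk and the QRM optimum over a class $\mathcal F$ are
$$q_\alpha(f)=\inf\Big\{t:\Pr_{e\sim\mathbb Q}[\mathcal R^e(f)\le t]\ge\alpha\Big\},\qquad \mathrm{OPT}_\alpha=\inf_{f\in\mathcal F}q_\alpha(f).$$

**Definition 2.1.** An algorithm has *ratio $r$ at levels $(\alpha,\beta)$* if, for every $\mathbb Q$ and $\varepsilon\in(0,1)$, with probability at least $2/3$ it outputs a predictor $\hat f$ satisfying
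$$q_\beta(\hat f)\le r\cdot\mathrm{OPT}_\alpha+\varepsilon .$$
It is *efficient* if training and evaluating $\hat f$ take time polynomial in $1/\varepsilon$ and the problem size.

The predictor $\hat f$ need not belong to $\mathcal F$. The threshold that we establish is
$$\rho(\alpha,\beta)=\begin{cases}\dfrac{\alpha-\beta}{2\alpha-1-\beta},&\beta<2\alpha-1,\\[2mm] \infty,&\text{otherwise.}\end{cases}$$

**Losses.** We consider three types of loss, up to positive scaling.

1. *Classification error.* There are finitely many labels, a prediction $a$ is a distribution over them, and $\ell(a,y)=1-a_y$.
2. *Cross-entropy.* Predictions are as above, and $\ell(a,y)=-\log a_y$.
3. *Convex regression losses.* Predictions lie in a real interval, and $\ell(\cdot,y)$ is finite, nonnegative and convex. Squared and absolute error are examples.

A *base predictor* is a predictor whose losses all lie in $[0,1]$. For classification error, we also require it to be deterministic. The class $\mathcal F$ consists of base predictors.

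**Base learners.** When $\mathbb Q$ is a point mass, QRM is agnostic learning, which is itself hard for many classes. To isolate the cost of the quantile, we assume that average-case learning is available.

**Definition 2.2.** A *base learner* receives $N(\xi,\delta)$ i.i.d. pairs $(z,c)$, where $c\in[0,1]$ is a clipping level. With probability at least $1-\delta$, it returns a base predictor $h$ such that
$$\mathbb E\min\{\ell_h(z),c\}\le\inf_{f\in\mathcal F}\mathbb E\min\{\ell_f(z),c\}+\xi .$$
It only needs to work when $x$ follows the pooled input distribution of the domains.

For classification error, an ordinary agnostic learner suffices. Following the relabeling idea of [18], keep the label with probability $c$ and otherwise replace it by a uniformly random label. The error of every deterministic $h$ becomes $\mathbb E[c\,\ell_h(z)]=\mathbb E\min\{\ell_h(z),c\}$ plus a constant independent of $h$. The input distribution is unchanged.

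## 3 Trimmed Quantile Risk Minimization

**Why the usual relaxations fail.** The standard convex substitute for a quantile is the superquantile, or CVaR [7, 11]. Its extreme cases are the mean and the maximum. None of these gives a finite ratio.

To see this, take two inputs $x_0,x_1$ and levels $1-\alpha<\beta\le\alpha<1$. With probability $\alpha$, the domain has label $0$ everywhere and puts mass $w$ on $x_1$, where $0<w<(1-\alpha)/\alpha$. Otherwise the domain is concentrated on $(x_1,1)$. The constant classifier $0$ has $q_\alpha=0$. If label $1$ is predicted at $x_1$ with probability $a$, the two risks are at best $wa$ and $1-a$. Every superquantile is strictly decreasing in $a$ until $a=1/(1+w)$. Its minimizers therefore have $q_\beta\ge w/(1+w)$.

**Trimming an ensemble.** An *ensemble* $\mu$ is a finitely supported distribution over base predictors. For $\lambda\in[0,1]$, its *trimmed loss* is
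$$T(\mu,\lambda;z)=\int_0^\infty\Big(\Pr_{f\sim\mu}[\ell_f(z)>c]-\lambda\Big)_+dc=\max_{c\in[0,1]}\Big\{\mathbb E_{f\sim\mu}\min\{\ell_f(z),c\}-\lambda c\Big\}.\tag{3.1}$$
This is the total loss that remains after deleting the worst $\lambda$ mass of the ensemble on the example $z$. The two expressions agree because the term in braces equals $\int_0^c(\Pr[\ell_f(z)>u]-\lambda)\,du$, whose integrand is non-increasing. The second expression shows that $T$ is jointly convex in $(\mu,\lambda)$.

**A convex relaxation.** Fix a target risk $t$. Define the *price* of a domain $e$ as the least $\lambda\in[0,1]$ such that
$$\mathbb E_{z\sim e}\,T(\mu,\lambda;z)\le(1-\lambda)t.\tag{3.2}$$
The price is convex in $\mu$. For a single predictor, it is $0$ on domains with risk at most $t$ and at most $1$ on the others. Hence, when $t>\mathrm{OPT}_\alpha$, the minimal expected price is at most $1-\alpha$. By Markov's inequality, an ensemble with this expected price satisfies (3.2) with
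$$\lambda=\frac{1-\alpha}{1-\beta}$$
on at least a fraction $\beta$ of domains.

**From an ensemble to a predictor.** The trimmed loss uses the label to decide which members to delete, and a predictor cannot do that. The following lemma shows that not knowing the label has a bounded cost.

**Lemma 3.1 (Trimmed aggregation).** *Let $\ell$ be of one of the three types in §2, and let $0\le\lambda<1/2$. For every ensemble $\mu$ there is an explicit predictor $f_{\mu,\lambda}$ such that*
$$\ell(f_{\mu,\lambda}(x),y)\le\frac{T(\mu,\lambda;(x,y))}{1-2\lambda}\qquad\text{for all }x,y.$$

The predictors are as follows, and Appendix A proves the bound.

- *Classification error.* If $p_y$ is the ensemble's vote share for $y$, output any distribution $a$ with $a_y\ge\min\{1,(p_y-\lambda)_+/(1-2\lambda)\}$ for all $y$.
- *Cross-entropy.* Output $a_y\propto\exp\big(-T(\mu,\lambda;(x,y))/(1-2\lambda)\big)$, with $T$ measured in the unscaled loss.
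- *Regression.* Delete mass $\lambda$ from each end of the ensemble's predictions and average the rest.

Together, (3.2) and Lemma 3.1 give risk at most $\frac{1-\lambda}{1-2\lambda}\,t$. At $\lambda=\frac{1-\alpha}{1-\beta}$, this factor equals $\rho(\alpha,\beta)$.

## 4 An optimal algorithm for Quantile Risk Minimization

### 4.1 From the relaxation to TQRM

We smooth the relaxation in the manner of [17] and minimize it by Frank–Wolfe steps [16], each of which is one call to the base learner. Let $\Delta=2\alpha-1-\beta>0$, and set
$$\tau=\Big\lceil\frac{35}{\varepsilon\Delta^2}\Big\rceil^{-1},\qquad \eta=\frac{\tau^4}{3},\qquad K=\Big\lceil\frac{\log(1/\tau)}{\eta}\Big\rceil,\qquad n=\Big\lceil\frac{2\log(1/\tau)}{\tau^2}\Big\rceil .$$
For a target $t\in[0,1]$ and a dataset $D=(z_1,\dots,z_n)$ from one domain, define
$$S(\mu,\lambda;z)=\max_{c\in[0,1]}\Big\{\mathbb E_{f\sim\mu}\min\{\ell_f(z),c\}-\lambda c-\tfrac\tau2c^2\Big\},\tag{4.1}$$
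$$g_D(\mu,\lambda)=\frac1n\sum_{j=1}^nS(\mu,\lambda;z_j)-(1-\lambda)t,\qquad G_D(\mu,\lambda)=\lambda+\tau^{-2}\big(g_D(\mu,\lambda)_+\big)^2 .$$
The smoothed price is $\Psi_D(\mu)=\min_{\lambda\in[0,1]}G_D(\mu,\lambda)$. The objective is $J_t(\mu)=\mathbb E\,\Psi_D(\mu)$, where the expectation is over both the domain and its dataset.

**Algorithm 1 (TQRM).** Let $\delta$ be the allowed failure probability, and let $C=(1/\tau+1)K$.

1. For each $t\in\{0,\tau,2\tau,\dots,1\}$, initialize $\mu$ at any member of $\mathcal F$ and repeat the following two steps $K$ times. Call the resulting ensemble $\mu_t$.
   - Generate $N(\tau^3/2,\delta/(2C))$ pairs, each from a fresh domain. For each pair, draw $D$ and minimize $G_D(\mu,\cdot)$ by bisection to obtain $\hat\lambda$ (Appendix B.1). Let $c_j$ be the maximizer in (4.1) for $(\mu,\hat\lambda;z_j)$. Choose $j$ uniformly. Emit $(z_j,c_j)$ with probability $g_D(\mu,\hat\lambda)_+$, and $(z_j,0)$ otherwise.
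   - Run the base learner on these pairs to obtain $h$. Update $\mu\leftarrow(1-\eta)\mu+\eta\,\delta_h$, where $\delta_h$ is the point mass at $h$.
2. Estimate every $J_t(\mu_t)$ to within $\tau$ on fresh domains. Select the smallest $t$ whose estimate is at most $1-\alpha+5\tau$, or $t=1$ if there is none.
3. Output $\hat f=f_{\mu_t,\lambda_0}$, where $\lambda_0=(1-\alpha+7\tau)/(1-\beta)$.

### 4.2 Theory: Approximation guarantee

**Theorem 4.1 (TQRM has ratio $\rho$).** *Let $\alpha\le1$ and $0<\beta<2\alpha-1$. Let the loss be classification error, cross-entropy or a convex regression loss, and suppose $\mathcal F$ has a base learner. For every $\mathbb Q$, with probability at least $1-\delta$, TQRM outputs $\hat f$ with*
$$q_\beta(\hat f)\le\rho(\alpha,\beta)\cdot\mathrm{OPT}_\alpha+\varepsilon .$$
*It makes $C=O(\tau^{-5}\log(1/\tau))$ calls to the base learner. It uses $n$ examples from each of*
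$$m=C\cdot N\big(\tau^3/2,\ \delta/(2C)\big)+O\big(\tau^{-3}\log\tfrac1{\tau\delta}\big)$$
*domains. The remaining work consists of $\mathrm{poly}(m,1/\tau)$ arithmetic operations and loss evaluations.*

The proof is in Appendix B. No assumption restricts how the domains differ.

**Corollary 4.2.** *Under classification error, every class that is efficiently agnostically learnable admits an efficient algorithm with ratio $\rho(\alpha,\beta)$ whenever $0<\beta<2\alpha-1$.*

Examples include lookup tables, decision stumps and halfspaces in fixed dimension. Distribution-specific learners can also be used, because the reduction preserves the pooled input distribution. For instance, if that distribution is Gaussian, the halfspace learner of [19] gives time polynomial in the dimension for fixed $\alpha,\beta,\varepsilon$.

### 4.3 Theory: Matching hardness

A *lookup-table class* consists of all functions from a finite input set $\mathcal X$ to two fixed predictions $a_0,a_1$. Its problem size is $|\mathcal X|$. Such a class has an efficient base learner, since the empirical loss can be minimized separately at each input. Its members are linear predictors on one-hot features.

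**Theorem 4.3 (No smaller ratio is achievable).** *Fix rational $\alpha,\beta\in(0,1)$ and a number $0<r<\rho(\alpha,\beta)$. Let the loss be classification error, suitably scaled cross-entropy, squared error or absolute error. There are constants $t_0,t_1>0$ with $t_1>rt_0$ such that, given a lookup-table class $\mathcal F$ and an explicit finite $\mathbb Q$, it is NP-hard to distinguish between the following cases:*

- *some $f\in\mathcal F$ has $q_\alpha(f)\le t_0$;*
- *every predictor $f$, in $\mathcal F$ or not, has $q_\beta(f)>t_1$.*

*Hence no efficient algorithm has ratio $r$ at levels $(\alpha,\beta)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

The proof, in Appendix C, is a reduction from Unique Games. The hardness of that problem was conjectured by Khot [20] and is proved in the recent preprint [21]. Without that preprint, the theorem holds under the Unique Games Conjecture.

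Two features are worth noting. The gap $t_1-rt_0$ is a constant, so allowing arbitrary dependence of the running time on $\varepsilon$ does not help. Also, $\rho(\alpha,\alpha)=\infty$ for $\alpha<1$, so QRM as originally posed has no constant-factor approximation.

Our last result shows that leaving the class, as the aggregation step does, is essential. It does not rely on Unique Games and is proved in Appendix D.

**Proposition 4.4 (Mixtures do not suffice).** *Fix $\alpha,\beta\in(0,1)$ and $r<\infty$. There is a family of classes of binary classifiers, with an efficient proper agnostic learner, for which the following holds unless $\mathrm{NP}\subseteq\mathrm{BPP}$. No efficient algorithm that outputs a member of $\mathcal F$, or a random mixture of members, has ratio $r$ at levels $(\alpha,\beta)$.*

## 5 Related work

**Probable DG.** Eastwood et al. [1] introduced QRM and studied generalization and causal recovery for its empirical minimizer. Dwork, Hu and Shao [5] characterize, up to logarithmic factors, the number of domains needed for a high-probability guarantee. Dwork, Ghasemi and Hu [6] reduce the number of labeled examples. Both papers assume a predictor that is good on all domains, or on all source domains. This corresponds to $\alpha=1$, where $\rho=1$. The computational price appears once $\alpha<1$.

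**Tail objectives in learning.** Worst-case risk can be minimized over mixtures using an average-case oracle [4], although derandomizing such mixtures can be hard [29]. Zhai et al. [8] use boosting to build randomized ensembles with small CVaR. DORO [9] discards high-loss examples, and tilted losses [10] give smooth approximations of the quantile. These methods return members of the class or mixtures of members, so they are subject to Prop. 4.4. We know of no earlier efficient, distribution-free multiplicative guarantee for the quantile of the domain risk over general classes.

**Chance constraints.** QRM is a chance-constrained program, and convex approximations of such programs are well studied [11]. The closest algorithmic results are the bicriteria approximations of Swamy [12] and of Xie and Ahmed [13] for covering problems. They also relax the indicator of an abandoned scenario and then apply Markov's inequality, a filtering idea that goes back to Lin and Vitter [14]. Their rounding scales up a fractional solution, which works because covering constraints are monotone. Prediction has no such monotonicity, since different domains may want opposite labels at the same input. The trimmed loss and Lemma 3.1 replace that step. The lemma plays a role similar to that of Vovk's substitution functions [15].

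**Hardness of approximation.** The barrier at $B=2$ reflects the factor-two hardness of Vertex Cover due to Khot and Regev [22], and we use biased long codes as they do. Using correlation bounds to enforce nearly hard constraints follows Svensson [23] and Lee [24]. The analytic input is Mossel's theorem [25], and the influence decoding is standard [26]. Our construction combines two kinds of example in each domain, with identical input marginals, and this produces the exact curve $\rho$.

## 6 Discussion

**The price is computational.** For finite $\mathcal F$ and $\beta<\alpha$, exhaustive search has ratio $1$ with polynomially many samples. It suffices to minimize the empirical $\frac{\alpha+\beta}2$-quantile of the empirical risks. Hoeffding's inequality within domains, and the Dvoretzky–Kiefer–Wolfowitz inequality with a union bound across domains, show that $m=O(\log(2|\mathcal F|)/(\alpha-\beta)^2)$ and $n=O(\varepsilon^{-2}\log\frac2{\alpha-\beta})$ are enough. This applies to the classes in Thm. 4.3.

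**Choosing the level.** The level $\alpha$ was proposed in [1] as an interpretable measure of conservativeness. Our results say how to read it under a computational budget. To succeed with probability $\beta$ while losing a factor of at most $1+u$ in risk, a general efficient method can compete with predictors whose failure probability is $(1-\beta)/(2+1/u)$, and with no larger failure probability.

**Deterministic classifiers.** For classification error, $\hat f$ is randomized. Predicting its most likely label at most doubles the loss on every example, which gives a deterministic classifier with ratio $2\rho$. We do not know the optimal ratio for deterministic outputs.

## 7 Conclusion

Probable domain generalization reduces efficiently to average-case learning at the cost of a factor $\rho(\alpha,\beta)$ in risk. Trimmed ensembles attain this factor, and no efficient method improves on it unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The threshold is the same for the four most common losses.

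## References

[1] C. Eastwood, A. Robey, S. Singh, J. von Kügelgen, H. Hassani, G. J. Pappas, B. Schölkopf. Probable domain generalization via quantile risk minimization. NeurIPS, 2022.

[2] G. Blanchard, G. Lee, C. Scott. Generalizing from several related classification tasks to a new unlabeled sample. NeurIPS, 2011.

[3] S. Sagawa, P. W. Koh, T. Hashimoto, P. Liang. Distributionally robust neural networks for group shifts. ICLR, 2020.

[4] R. Chen, B. Lucier, Y. Singer, V. Syrgkanis. Robust optimization for non-convex objectives. NeurIPS, 2017.

[5] C. Dwork, L. Hu, H. Shao. How many domains suffice for domain generalization? A tight characterization via the domain shattering dimension. arXiv:2506.16704.

[6] C. Dwork, A. Ghasemi, L. Hu. Rural readiness: Domain generalization with adversarially chosen domains. arXiv:2610.40468.

[7] R. T. Rockafellar, S. Uryasev. Optimization of conditional value-at-risk. Journal of Risk, 2000.

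[8] R. Zhai, C. Dan, A. S. Suggala, Z. Kolter, P. Ravikumar. Boosted CVaR classification. arXiv:2110.13948.

[9] R. Zhai, C. Dan, Z. Kolter, P. Ravikumar. DORO: Distributional and outlier robust optimization. arXiv:2106.06142.

[10] T. Li, A. Beirami, M. Sanjabi, V. Smith. On tilted losses in machine learning: Theory and applications. arXiv:2109.06141.

[11] A. Nemirovski, A. Shapiro. Convex approximations of chance constrained programs. SIAM J. Optim., 2006.

[12] C. Swamy. Algorithms for probabilistically-constrained models of risk-averse stochastic optimization with black-box distributions. arXiv:0805.0389.

[13] W. Xie, S. Ahmed. Bicriteria approximation of chance-constrained covering problems. Operations Research, 2020.

[14] J.-H. Lin, J. S. Vitter. ε-approximations with minimum packing constraint violation. STOC, 1992.

[15] V. Vovk. Aggregating strategies. COLT, 1990.

[16] M. Frank, P. Wolfe. An algorithm for quadratic programming. Naval Res. Logist. Quart., 1956.

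[17] Y. Nesterov. Smooth minimization of non-smooth functions. Math. Program., 2005.

[18] A. Kalai, V. Kanade. Potential-based agnostic boosting. NeurIPS, 2009.

[19] A. Kalai, A. Klivans, Y. Mansour, R. Servedio. Agnostically learning halfspaces. SIAM J. Comput., 2008.

[20] S. Khot. On the power of unique 2-prover 1-round games. STOC, 2002.

[21] OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, September 2026.

[22] S. Khot, O. Regev. Vertex cover might be hard to approximate to within 2−ε. J. Comput. Syst. Sci., 2008.

[23] O. Svensson. Hardness of vertex deletion and project scheduling. Theory of Computing, 2013.

[24] E. Lee. Improved hardness for cut, interdiction, and firefighter problems. arXiv:1607.05133.

[25] E. Mossel. Gaussian bounds for noise correlation of functions. Geom. Funct. Anal., 2010.

[26] S. Khot, G. Kindler, E. Mossel, R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? SIAM J. Comput., 2007.

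[27] I. Dinur, V. Guruswami, S. Khot, O. Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. SIAM J. Comput., 2005.

[28] P. O. Vontobel. The Bethe permanent of a nonnegative matrix. IEEE Trans. Inf. Theory, 2013.

[29] K. G. Larsen, O. Montasser, N. Zhivotovskiy. Derandomizing multi-distribution learning. NeurIPS, 2024.

# Appendices

## A Trimmed aggregation: proof of Lemma 3.1

Fix $x$. Let $\nu$ be the law of $f(x)$ for $f\sim\mu$, and write $T_y=T(\mu,\lambda;(x,y))$. We use only the first expression in (3.1). It scales linearly with the loss, so we may work with unscaled losses.

### A.1 Classification error

Here $T_y=(1-p_y-\lambda)_+$. Put $b_y=\min\{1,(p_y-\lambda)_+/(1-2\lambda)\}$.

If at most one $b_y$ is positive, then $\sum_yb_y\le1$. If at least two are positive, then $\sum_y(p_y-\lambda)_+\le1-2\lambda$, and again $\sum_yb_y\le1$. So there is a distribution $a$ with $a_y\ge b_y$ for all $y$.

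If $b_y=1$, the loss on $y$ is zero. Otherwise,
$$1-a_y\le1-\frac{p_y-\lambda}{1-2\lambda}=\frac{1-p_y-\lambda}{1-2\lambda}\le\frac{T_y}{1-2\lambda}.$$

### A.2 Convex regression losses

Let $Q$ be the quantile function of $\nu$, so that the prediction is $a=\frac1{1-2\lambda}\int_\lambda^{1-\lambda}Q(u)\,du$. By Jensen's inequality,
$$(1-2\lambda)\,\ell(a,y)\le\int_\lambda^{1-\lambda}\ell(Q(u),y)\,du=\int_0^\infty\big|\{u\in[\lambda,1-\lambda]:\ell(Q(u),y)>c\}\big|\,dc .$$
Since $\ell(\cdot,y)$ is convex and $Q$ is monotone, the set $\{u\in(0,1):\ell(Q(u),y)\le c\}$ is an interval, possibly empty. Its complement consists of an initial segment of some length $i$ and a final segment of some length $j$, where $i+j=\Pr_{a'\sim\nu}[\ell(a',y)>c]$. The last integrand is therefore at most
$$(i-\lambda)_++(j-\lambda)_+\le(i+j-\lambda)_+ .$$
The integral of the right side over $c$ is $T_y$.

### A.3 Cross-entropy

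Let $a_y=Z^{-1}e^{-T_y/(1-2\lambda)}$, where $Z$ is the normalizing constant. Then
$$-\log a_y=\frac{T_y}{1-2\lambda}+\log Z,$$
so it suffices to show $Z\le1$. Averaging this identity over $y\sim a$ shows that $Z\le1$ is equivalent to
$$\sum_ya_yT_y\ge(1-2\lambda)H,\qquad\text{where }H=-\sum_ya_y\log a_y.\tag{A.1}$$

Let $\varphi(u)=-(1-u)\log(1-u)$ on $[0,1]$. This function is concave and vanishes at $0$, so it is subadditive. We claim that for every positive probability vector $p$ and all weights $r_y\in[0,1]$,
$$\sum_y(1-r_y)\,a_y\log\frac1{p_y}\ \ge\ H-\sum_yr_y\Big(a_y\log\frac1{a_y}+\varphi(a_y)\Big).\tag{A.2}$$
Both sides are affine in $r$, so we may assume each $r_y\in\{0,1\}$. Let $I=\{y:r_y=0\}$ and $W=\sum_{y\in I}a_y$. The log-sum inequality and subadditivity give
$$\sum_{y\in I}a_y\log\frac{a_y}{p_y}\ge W\log W=-\varphi(1-W)\ge-\sum_{y\notin I}\varphi(a_y),$$
which is (A.2).

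Now let $r_y(p)$ be the fraction of the atom $p$ of $\nu$ that is deleted when the label is $y$. Then $\mathbb E_{p\sim\nu}\,r_y(p)=\lambda$ and $T_y=\mathbb E_{p\sim\nu}[(1-r_y(p))\log(1/p_y)]$. Averaging (A.2) over $p\sim\nu$ yields
$$\sum_ya_yT_y\ge H-\lambda\Big(H+\sum_y\varphi(a_y)\Big).$$

It remains to show $\sum_y\varphi(a_y)\le H$. This inequality is known from the theory of the Bethe entropy [28], and it has a short proof. For every integer $k\ge1$,
$$\sum_y(1-a_y)a_y^k=\sum_{y'}a_{y'}\sum_{y\ne y'}a_y^k\le\sum_{y'}a_{y'}(1-a_{y'})^k .$$
Divide by $k$ and sum over $k$. The left side becomes $\sum_y\varphi(a_y)$ and the right side becomes $H$. This proves (A.1). ∎

## B Analysis of TQRM

### B.1 The smoothed price

The following facts are immediate from (3.1) and (4.1):
$$0\le S\le T\le S+\tau/2,\qquad T\le1,\qquad S(\mu,1;z)=0.$$
Consequently $|g_D|\le1$, $g_D(\mu,1)=0$ and $0\le\Psi_D\le G_D(\mu,1)=1$. Both $g_D$ and $G_D$ are convex in $\lambda$.

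The maximand in (4.1) is $\tau$-strongly concave in $c$. Its maximizer $c_j(\lambda)$ for the example $z_j$ is therefore unique and $\tau^{-1}$-Lipschitz in $\lambda$, and $\partial_\lambda S(\mu,\lambda;z_j)=-c_j(\lambda)$. The maximand is piecewise quadratic, so $c_j(\lambda)$ can be computed exactly after sorting the ensemble's losses.

Writing $\bar c=\frac1n\sum_jc_j$, we have
$$\partial_\lambda G_D(\mu,\lambda)=1+2\tau^{-2}g_D(\mu,\lambda)_+\,\big(t-\bar c(\lambda)\big).$$
This derivative is non-decreasing, is $4\tau^{-3}$-Lipschitz, and equals $1$ at $\lambda=1$. If it is nonnegative at $0$, set $\hat\lambda=0$. Otherwise, $O(\log(1/\tau))$ bisection steps find a point $\hat\lambda$ where its absolute value is at most $\eta^2$. In both cases,
$$\partial_\lambda G_D(\mu,\hat\lambda)\,(\lambda-\hat\lambda)\ge-\eta^2\quad\text{for all }\lambda\in[0,1],\qquad\text{and hence}\quad G_D(\mu,\hat\lambda)\le\Psi_D(\mu)+\eta^2.\tag{B.1}$$

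### B.2 One update

Fix $t$, $\mu$ and $D$. Write $g=g_D(\mu,\hat\lambda)$, $G=G_D(\mu,\hat\lambda)$ and $c_j=c_j(\hat\lambda)$. Define
$$L_D(f)=2\tau^{-2}g_+\cdot\frac1n\sum_{j=1}^n\min\{\ell_f(z_j),c_j\},\qquad L_D(\mu)=\mathbb E_{f\sim\mu}L_D(f).$$

**Lemma B.1.** *For all base predictors $f,h$, the ensemble $\mu'=(1-\eta)\mu+\eta\delta_h$ satisfies*
$$\Psi_D(\mu')\le(1-\eta)\Psi_D(\mu)+\eta\,\Psi_D(\delta_f)+\eta\big(L_D(h)-L_D(f)\big)+\eta\tau .$$

*Proof.* We first use convexity. Substituting $c=c_j$ in the definition of $S(\delta_f,\lambda;z_j)$ gives
$$g_D(\delta_f,\lambda)\ge g+\frac1n\sum_j\Big(\min\{\ell_f(z_j),c_j\}-\mathbb E_{f'\sim\mu}\min\{\ell_{f'}(z_j),c_j\}\Big)+(\lambda-\hat\lambda)(t-\bar c).$$
The function $u\mapsto(u_+)^2$ is convex, with derivative $2g_+\ge0$ at $g$. Therefore
$$G_D(\delta_f,\lambda)\ge G+L_D(f)-L_D(\mu)+\partial_\lambda G_D(\mu,\hat\lambda)(\lambda-\hat\lambda).$$
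Minimizing over $\lambda$ and using (B.1), we get
$$\Psi_D(\delta_f)\ge G+L_D(f)-L_D(\mu)-\eta^2.\tag{B.2}$$

We next use smoothness. Let
$$v_j(c)=\min\{\ell_h(z_j),c\}-\mathbb E_{f'\sim\mu}\min\{\ell_{f'}(z_j),c\}.$$
This is a difference of two non-decreasing $1$-Lipschitz functions. So it is $1$-Lipschitz, and also $|v_j|\le1$. Replacing $\mu$ by $\mu'$ adds $\eta v_j(c)$ to the maximand in (4.1). By strong concavity,
$$S(\mu',\hat\lambda;z_j)-S(\mu,\hat\lambda;z_j)\le\eta v_j(c_j)+\max_c\Big\{\eta|c-c_j|-\tfrac\tau2(c-c_j)^2\Big\}\le\eta v_j(c_j)+\frac{\eta^2}{2\tau}.$$
Put $g'=g_D(\mu',\hat\lambda)$. Then $|g'-g|\le\eta$, and $(g'_+)^2\le(g_+)^2+2g_+(g'-g)+(g'-g)^2$. Since $g_+\le1$, it follows that
$$\Psi_D(\mu')\le G_D(\mu',\hat\lambda)\le G+\eta\big(L_D(h)-L_D(\mu)\big)+2\tau^{-3}\eta^2.\tag{B.3}$$

Use (B.2) to eliminate $L_D(\mu)$ from (B.3), and then use (B.1) to bound $(1-\eta)G$. The error terms sum to $\eta^2+2\tau^{-3}\eta^2\le3\tau^{-3}\eta^2=\eta\tau$. ∎

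### B.3 Proof of Theorem 4.1

Given the past, the pairs in each call are i.i.d., and their inputs follow the pooled distribution. Each call therefore succeeds with probability at least $1-\delta/(2C)$. By Hoeffding's inequality and (B.1), averaging $G_D(\mu_t,\hat\lambda)$ over $O(\tau^{-2}\log\frac1{\tau\delta})$ fresh domains for each $t$ makes all estimates in step 2 accurate with probability at least $1-\delta/2$. Assume from now on that all calls and all estimates succeed.

**Optimization.** Choose $f^*\in\mathcal F$ with $q_\alpha(f^*)\le\mathrm{OPT}_\alpha+\tau$. In each round, the emitted pairs satisfy
$$\mathbb E\min\{\ell_f(z),c\}=\tfrac{\tau^2}2\,\mathbb E\,L_D(f)\qquad\text{for every base predictor }f.$$
The base learner's guarantee thus gives $\mathbb E\,L_D(h)\le\mathbb E\,L_D(f^*)+\tau$. Taking expectations in Lemma B.1,
$$J_t(\mu')-J_t(\delta_{f^*})\le(1-\eta)\big(J_t(\mu)-J_t(\delta_{f^*})\big)+2\eta\tau .$$
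The initial gap is at most $1$, and $(1-\eta)^K\le\tau$. Hence, for every $t$ in the grid,
$$J_t(\mu_t)\le J_t(\delta_{f^*})+3\tau.\tag{B.4}$$

**Selection of the target.** Let $t^*$ be the least grid point that is at least $\mathrm{OPT}_\alpha+2\tau$, or $1$ if there is none. In either case $t^*\le\mathrm{OPT}_\alpha+3\tau$.

If the empirical risk of $f^*$ on $D$ is at most $t^*$, then for this target $g_D(\delta_{f^*},0)\le0$, so $\Psi_D(\delta_{f^*})=0$. This always happens when $t^*=1$. Otherwise, by Hoeffding's inequality, it fails with probability at most $1-\alpha+e^{-2n\tau^2}\le1-\alpha+\tau$.

Since $\Psi_D\le1$, (B.4) gives $J_{t^*}(\mu_{t^*})\le1-\alpha+4\tau$. So $t^*$ passes the test in step 2, and the selected target $t$ satisfies
$$t\le\mathrm{OPT}_\alpha+3\tau,\qquad J_t(\mu_t)\le1-\alpha+6\tau .$$

**Risk on a new domain.** Since $\tau\le\Delta/28$,
$$1-2\lambda_0=\frac{\Delta-14\tau}{1-\beta}\ge\frac\Delta2>0 .$$
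Draw a new domain $e$ and, for the analysis only, a dataset $D$ from it. Consider the two events
$$\Psi_D(\mu_t)\le\lambda_0,\qquad \mathbb E_{z\sim e}T(\mu_t,\lambda_0;z)\le\frac1n\sum_jT(\mu_t,\lambda_0;z_j)+\frac\tau2 .$$
By Markov's inequality, the first fails with probability at most $(1-\alpha+6\tau)/\lambda_0$. By Hoeffding's inequality, the second fails with probability at most $e^{-n\tau^2/2}\le\tau\le\tau/\lambda_0$. By the definition of $\lambda_0$, both hold with probability at least $\beta$.

On the first event, there is some $\lambda\le\lambda_0$ with $g_D(\mu_t,\lambda)\le\tau$. As $g_D(\mu_t,\cdot)$ is convex and vanishes at $1$, we also have $g_D(\mu_t,\lambda_0)\le\tau$. Combining this with $T\le S+\tau/2$ and the second event gives
$$\mathbb E_{z\sim e}T(\mu_t,\lambda_0;z)\le(1-\lambda_0)t+2\tau .$$
Lemma 3.1 now yields
$$q_\beta(\hat f)\le\frac{(1-\lambda_0)t+2\tau}{1-2\lambda_0}.$$

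Finally, write $\rho=\rho(\alpha,\beta)=(\alpha-\beta)/\Delta\le1/\Delta$. Then
$$\frac{1-\lambda_0}{1-2\lambda_0}=\frac{\alpha-\beta-7\tau}{\Delta-14\tau}\le\rho\Big(1+\frac{28\tau}\Delta\Big).$$
Using $t\le1$, we conclude that
$$q_\beta(\hat f)\le\rho t+\frac{28\tau}{\Delta^2}+\frac{4\tau}\Delta\le\rho\,\mathrm{OPT}_\alpha+\frac{35\tau}{\Delta^2}\le\rho\,\mathrm{OPT}_\alpha+\varepsilon .$$
The resource bounds follow from the algorithm's description and Appendix B.1. ∎

## C Hardness: proof of Theorem 4.3

### C.1 Tools

**Unique Games.** An instance is a bipartite multigraph $(U,V,E)$ with a permutation $\pi_{uv}$ of $[M]$ on each edge. A labeling $\sigma:U\cup V\to[M]$ satisfies the edge $uv$ if $\pi_{uv}(\sigma(u))=\sigma(v)$. The *value* of the instance is the largest fraction of edges that one labeling satisfies.

**Theorem C.1** ([20, 21]). *For every $\xi\in(0,1/2)$ there is an $M$ such that it is NP-hard to distinguish instances of value at least $1-\xi$ from instances of value at most $\xi$.*

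**Influences.** For a function $g$ on a product probability space, let $g=\sum_Ig_I$ be its Efron–Stein decomposition. Define
$$\mathrm{Inf}_i^{\le d}(g)=\sum_{I\ni i,\ |I|\le d}\|g_I\|_2^2 .$$
This quantity is convex in $g$. If $g$ takes values in $[0,1]$, each such influence is at most $1$, and their sum over $i$ is at most $d$.

For standard Gaussians $Z_1,Z_2$ with correlation $\varrho\in(0,1)$, let
$$\Gamma_\varrho(u,u')=\Pr[Z_1\le\Phi^{-1}(u),\ Z_2\ge\Phi^{-1}(1-u')].$$
This is positive for $u,u'>0$ and non-decreasing in both arguments.

**Theorem C.2** (Mossel [25], in the form of [24, Thm. 2.1]). *Let $(s_i,b_i)$, $i\le M$, be i.i.d. copies of a finitely supported pair with maximal correlation at most $\varrho<1$. For every $\varepsilon'>0$ there are $\iota>0$ and $d$, independent of $M$, with the following property. If $[0,1]$-valued functions $g_1(s)$ and $g_2(b)$ satisfy $\min\{\mathrm{Inf}_i^{\le d}(g_1),\mathrm{Inf}_i^{\le d}(g_2)\}\le\iota$ for all $i$, then*
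$$\mathbb E[g_1(s)g_2(b)]\ge\Gamma_\varrho(\mathbb Eg_1,\mathbb Eg_2)-\varepsilon' .$$

We need one elementary property of the four losses, with labels $0$ and $1$.

**Lemma C.3.** *For every rational $\gamma\in(0,1/2)$ there are a rational $w\in(0,1/2)$, predictions $a_0,a_1$ and a scaling of the loss such that:*

1. *$\ell(a_i,j)\le1$ and $\ell(a_i,i)\le\gamma w$ for all $i,j\in\{0,1\}$;*
2. *every prediction $a$ satisfies $\ell(a,0)\ge w/\gamma$ or $\ell(a,1)\ge1-\gamma$.*

*Proof.* For classification, squared and absolute error, let $a_i$ predict $i$ and take $w=\gamma^3/4$, with no scaling. Property 1 is clear. In all three cases, $\ell(a,0)<\gamma^2/4$ implies $\ell(a,1)\ge1-\gamma$.

For cross-entropy, divide the loss by $L=\log(1/w)$, and let $a_i$ give probability $1-w$ to label $i$. Then $\ell(a_i,1-i)=1$ and $\ell(a_i,i)\le2w/L$. If $\ell(a,0)<w/\gamma$, then $a$ gives label $1$ probability less than $Lw/\gamma$. Hence $\ell(a,1)\ge1-\log(L/\gamma)/L$. Both properties hold once $w$ is small enough. ∎

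### C.2 Parameters

As $\lambda$ increases to $\lambda^*=\min\{\frac{1-\alpha}{1-\beta},\frac12\}$, the quantity $\frac{1-\lambda}{1-2\lambda}$ increases to $\rho(\alpha,\beta)$. Fix a rational $\lambda\in(0,\lambda^*)$ with $\frac{1-\lambda}{1-2\lambda}>r$.

For a rational $\kappa\in(0,\min\{\beta,1/4\})$, put
$$p=(1-\kappa)\lambda,\qquad\theta=\frac p{1-\lambda},\qquad\omega=\frac{1-\beta}{1-\kappa}.$$
All three numbers lie in $(0,1)$. As $\kappa\to0$, we have $1-\theta\to\frac{1-2\lambda}{1-\lambda}$ and $\omega\to1-\beta$. We can therefore fix $\kappa$ so small that
$$\omega(\lambda+\kappa)\le1-\alpha,\qquad1-2\kappa>r(1-\theta+2\kappa).\tag{C.1}$$

Let $s\in\{0,1\}^M$ have independent Bernoulli$(\lambda)$ coordinates. Given $s$, we generate $b\in\{0,1\}^M$ by one of two rules, independently across coordinates.

- *Rule 0.* If $s_i=0$, then $b_i=0$. If $s_i=1$, then $b_i\sim\text{Bernoulli}(1-\kappa)$.
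- *Rule 1.* If $s_i=1$, then $b_i=0$. If $s_i=0$, then $b_i\sim\text{Bernoulli}(\theta)$.

Write $\mathbb E_0$ and $\mathbb E_1$ for expectations under the two rules. **Under both rules, the marginal law of $b$ is $\text{Bernoulli}(p)^{\otimes M}$.** Influences of functions of $b$ refer to this law.

For two binary variables, the maximal correlation is the absolute value of the ordinary correlation. Under Rule 0 it equals
$$\varrho=\sqrt{\frac{p(1-\lambda)}{\lambda(1-p)}}<1 .$$
Let $\Gamma=\frac12\Gamma_\varrho(\kappa/2,\kappa^2/2)>0$. Obtain $\iota$ and $d$ from Thm. C.2 with $\varepsilon'=\Gamma$. Fix a rational $\gamma$ with $0<\gamma\le\min\{\kappa,\Gamma/3\}$, and take $w,a_0,a_1$ from Lemma C.3. Set
$$t_0=(1-\theta+2\kappa)w,\qquad t_1=(1-2\kappa)w,$$
so that $t_1>rt_0$ by (C.1).

Finally, choose $\xi>0$ with $\sqrt\xi\le\kappa w$ and $\xi<\kappa\iota^2/(8d)$, and take $M$ from Thm. C.1. None of the earlier choices depends on $M$.

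### C.3 The reduction

Take a Unique Games instance. Below, a random $u\in U$ is drawn with probability proportional to its degree, and a random neighbor $v$ is obtained from a uniformly random edge at $u$. The resulting edge is uniform in $E$. For $b\in\{0,1\}^M$, define $b^{uv}$ by $(b^{uv})_{\pi_{uv}(i)}=b_i$.

The input space and the class are
$$\mathcal X=\big(V\times\{0,1\}^M\big)\cup\{x_0\},\qquad\mathcal F=\{a_0,a_1\}^{\mathcal X}.$$
With probability $1-\omega$, the meta-distribution selects a trivial domain concentrated on the example $(x_0,0)$. With probability $\omega$, it selects the domain $(u,s)$, for independent random $u$ and $s$. An example from the domain $(u,s)$ is generated as follows:

1. Draw the label $y\sim\text{Bernoulli}(w)$.
2. Draw $b$ from $s$ by Rule $y$, and draw a random neighbor $v$ of $u$.
3. Output the input $(v,b^{uv})$ with label $y$.

As $M$ is a constant, the instance has polynomial size.

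The idea is that label $0$ is so frequent that a successful domain forces the prediction $0$ on almost all of its Rule 0 inputs. Unless the predictor encodes a good labeling, this forces the prediction $0$ almost everywhere, including on the Rule 1 inputs. The risk is then close to $w$.

### C.4 Completeness

Suppose $\sigma$ satisfies at least a fraction $1-\xi$ of the edges. Define
$$f^*(x_0)=a_0,\qquad f^*(v,b)=a_{b_{\sigma(v)}} .$$
Call $u$ *good* if at most a fraction $\sqrt\xi$ of its edges are violated. By Markov's inequality, a random $u$ is good with probability at least $1-\sqrt\xi$.

Let $u$ be good and let $s_{\sigma(u)}=0$. On a satisfied edge, $f^*(v,b^{uv})=a_{b_{\sigma(u)}}$. This prediction is always $a_0$ when $y=0$, and it is $a_1$ with probability $\theta$ when $y=1$. By Lemma C.3(1),
$$\mathcal R^{(u,s)}(f^*)\le\sqrt\xi+\gamma w+(1-\theta)w\le t_0 .$$
The trivial domain has risk at most $\gamma w\le t_0$. The remaining domains have total probability at most $\omega(\lambda+\sqrt\xi)\le1-\alpha$, by (C.1). Hence $q_\alpha(f^*)\le t_0$.

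### C.5 Soundness

Suppose some predictor $f$ has $q_\beta(f)\le t_1$. We show that the value of the game exceeds $\xi$.

Let $I_u=\{s:\mathcal R^{(u,s)}(f)\le t_1\}$. The trivial domain has probability $1-\omega$, so
$$\mathbb E_u\Pr[s\in I_u]\ge\frac{\beta-(1-\omega)}\omega=\kappa .$$
Call $u$ *heavy* if $\Pr[s\in I_u]\ge\kappa/2$. A random $u$ is heavy with probability at least $\kappa/2$.

Define
$$\chi_v(b)=\mathbf 1\{\ell(f(v,b),1)<1-\gamma\},\qquad\bar\chi_u(b)=\mathbb E_{v}\,\chi_v(b^{uv}),$$
where $v$ is a random neighbor of $u$. By Lemma C.3(2), $\chi_v(b)=1$ implies $\ell(f(v,b),0)\ge w/\gamma$.

Fix $s\in I_u$. The examples with label $1$ give
$$w(1-\gamma)\big(1-\mathbb E_1[\bar\chi_u(b)\mid s]\big)\le(1-2\kappa)w,\qquad\text{so}\qquad\mathbb E_1[\bar\chi_u(b)\mid s]\ge2\kappa-\gamma\ge\kappa.\tag{C.2}$$
The examples with label $0$ give
$$(1-w)\frac w\gamma\,\mathbb E_0[\bar\chi_u(b)\mid s]\le w,\qquad\text{so}\qquad\mathbb E_0[\bar\chi_u(b)\mid s]\le2\gamma.\tag{C.3}$$

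Let $u$ be heavy. The two rules give $b$ the same marginal law, so (C.2) implies
$$\mathbb E_0\,\bar\chi_u(b)=\mathbb E_1\,\bar\chi_u(b)\ge\kappa^2/2 .$$
On the other hand, (C.3) implies
$$\mathbb E_0\big[\mathbf 1_{I_u}(s)\,\bar\chi_u(b)\big]\le2\gamma<\Gamma .$$
If $\mathrm{Inf}_i^{\le d}(\bar\chi_u)\le\iota$ held for all $i$, Thm. C.2 would bound this last expectation below by $\Gamma$. Therefore some coordinate $i_u$ has $\mathrm{Inf}_{i_u}^{\le d}(\bar\chi_u)>\iota$.

For each $v\in V$, let
$$\Lambda_v=\{j:\mathrm{Inf}_j^{\le d}(\chi_v)\ge\iota/2\},$$
so that $|\Lambda_v|\le2d/\iota$. For heavy $u$, convexity of influences gives $\mathbb E_v\,\mathrm{Inf}^{\le d}_{\pi_{uv}(i_u)}(\chi_v)>\iota$. Since influences are at most $1$, we have $\pi_{uv}(i_u)\in\Lambda_v$ with probability at least $\iota/2$ over the neighbor $v$.

Label each heavy $u$ by $i_u$, and each $v$ by a uniformly random element of $\Lambda_v$ when that set is nonempty. Label the other vertices arbitrarily. The expected fraction of satisfied edges is at least
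$$\frac\kappa2\cdot\frac\iota2\cdot\frac\iota{2d}=\frac{\kappa\iota^2}{8d}>\xi .$$
Thus, if the value is at most $\xi$, every predictor has $q_\beta(f)>t_1$.

### C.6 From the gap to learning

Suppose an efficient algorithm has ratio $r$. Run it with the constant accuracy $\varepsilon=(t_1-rt_0)/2$ on samples simulated from the explicit $\mathbb Q$. Evaluate its output on all of $\mathcal X$, and compute its quantile risk.

In the first case of the theorem, $q_\beta(\hat f)\le t_1-\varepsilon$ with probability at least $2/3$. In the second case, $q_\beta(\hat f)>t_1$ always. This decides an NP-hard problem in randomized polynomial time. ∎

## D Mixtures do not suffice: proof of Proposition 4.4

We use the following result of Dinur, Guruswami, Khot and Regev [27]. Fix $k\ge3$ and $\xi>0$, and consider $k$-uniform hypergraphs whose vertex weights sum to $1$. It is NP-hard to distinguish those with a vertex cover of weight at most $\frac1{k-1}+\xi$ from those in which every vertex cover has weight at least $1-\xi$.

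Choose $k$ and $\xi$ with $\frac1{k-1}+\xi\le1-\alpha$ and $\xi<\beta$. Given such a hypergraph with edge set $E$, let the inputs be the pairs $(A,v)$ with $v\in A\in E$, together with one dummy input. A classifier in $\mathcal F$ selects one vertex from each edge and predicts $1$ exactly on the selected pairs. Empirical error can be minimized separately for each edge, and $\log|\mathcal F|=|E|\log k$. So $\mathcal F$ has an efficient proper agnostic learner.

There is one domain for each vertex $v$, with probability equal to its weight. This domain is uniform over the pairs $(A,v)$ with $A\ni v$, or is concentrated on the dummy input if $v$ is isolated. All labels are $0$.

If there is a cover of weight at most $1-\alpha$, select a cover vertex from each edge. Every domain outside the cover then has risk $0$, so $\mathrm{OPT}_\alpha=0$.

Now suppose every cover has weight at least $1-\xi$, and consider any mixture of classifiers from $\mathcal F$. Each edge has a vertex that the mixture selects for that edge with probability at least $1/k$. These vertices form a cover, so their weight exceeds $1-\beta$. Each of their domains has risk at least $1/(k|E|)$. Hence the mixture has $q_\beta\ge1/(k|E|)$.

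An efficient algorithm with ratio $r$, run with $\varepsilon=1/(2k|E|)$, would distinguish the two cases. ∎

## E Limitations

The results are theoretical, and the polynomial overhead of TQRM has not been optimized. As in [1], domains are assumed to be i.i.d. For cross-entropy and regression, the base learner must handle clipped losses. This is a stronger requirement than ordinary agnostic learning, and least squares alone does not supply it. Finally, $\rho$ is a worst-case ratio. The hard instances have small, though constant, optimal risk. Better ratios may be possible when the optimal risk is large or when $\mathbb Q$ has additional structure, such as a shared causal model.
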